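# Greedy maximization over a knapsack constraint: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Ahmed state that greedy with enumeration of $\lceil e^{\alpha'}\rceil$ items maximizes a nonnegative nondecreasing submodular function over a knapsack with ratio $1-e^{-\min(\alpha,\alpha')}$. Here $\alpha'\ge1$, and $\alpha$ is the largest of certain ratios attached to the items outside an optimal set. We show that this statement is false, and give a short elementary proof of a corrected one in which $\alpha$ is replaced by the smallest ratio $\beta$. Their algorithm achieves $1-e^{-\min(\beta,\alpha')}$ when $e^{\min(\beta,\alpha')}\le4\beta$, and this range cannot be enlarged. With one standard pruning step added, it achieves this ratio for all $\beta$ and $\alpha'$.

*Keywords:* Knapsack problem, Submodularity, Greedy algorithm, Approximation algorithm, Counterexample

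*MSC:* 90C27, 68W25

## 1. Introduction

This paper revisits the main theorem of Yu and Ahmed [1]. The data are a set of items $\mathcal U=\{1,\dots,n\}$, an integer capacity $B$, positive integer weights $b_i\le B$, and a nondecreasing submodular function $F:2^{\mathcal U}\to\mathbb R_+$. The problem is

$$\max_{S\subseteq\mathcal U}\{F(S)\mid b(S)\le B\},\tag{P}$$

where $b(S)=\sum_{i\in S}b_i$. It arises in [1] as the sample average approximation of an expected utility problem. We consider only (P), and not the sampling analysis.

Sviridenko [2] obtained the ratio $1-1/e$ for (P), and no larger constant is possible in polynomial time unless P = NP [3]. To improve on it for particular instances, Yu and Ahmed fix an optimal set $S^*$ and consider

$$\alpha_i=\frac{F(S^*\cup\{i\})-F(\{i\})}{F(S^*)-F(\{i\})},\qquad i\notin S^*.\tag{1}$$

Their Theorem 6 states that, for $\alpha=\max_i\alpha_i$ and any $\alpha'\ge1$, greedy extension of all sets of size $\lceil e^{\alpha'}\rceil$ gives the ratio $1-e^{-\min(\alpha,\alpha')}$. **This is false, so the theorem cannot be proved as stated.** We have two contributions to offer in its place.

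**A short proof of the corrected theorem:** Let $\beta=\min_i\alpha_i$. We prove that the algorithm of [1] has ratio at least $1-\max\{e^{-\min(\beta,\alpha')},\,1/(4\beta)\}$, and that a pruning step removes the second term. The proof multiplies the factors by which the greedy steps shrink the gap to the optimum. The argument in [1] splits items into unit pieces, identifies two minima, and invokes an inequality of Wolsey [4]. None of these steps is needed here. We also recover two conclusions of [1] for the unmodified algorithm: an instance-dependent ratio above $1-1/e$ when $F$ is strictly increasing and $\alpha'>1$, and the explicit ratio for the sampled power utility problem.

**Matching counterexamples:** For every $\alpha>1$ and $\alpha'\ge1$, the worst-case ratio of the algorithm of [1] over instances with parameter $\alpha$ is exactly $1-1/\max\{e,\alpha\}$. A second family of instances shows that, without pruning, the term $1/(4\beta)$ is necessary.

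We end with the sources of our tools and some related work. The choice of the starting set and the treatment of the overflowing item are due to Khuller, Moss and Naor [5] and Sviridenko [2]. Shrinking the gap multiplicatively goes back to Nemhauser, Wolsey and Fisher [6]. Feldman, Nutov and Shoham [7] use it in a short proof of the ratio $1-1/e$, which is the closest argument to ours. The idea behind inequality (6) below is from [1]. Discarding items of large marginal value after enumeration is standard; see, for example, [8]. The papers [7, 9, 10] reduce the work needed to reach $1-1/e$, while [11, 12] improve the ratio under bounded curvature. We know of no earlier correction of [1], and of no other analysis in terms of (1).

## 2. Greedy Submodular Maximization over a Knapsack

Write $F(T\mid S)=F(S\cup T)-F(S)$, omitting braces around single items. Submodularity says that $F(i\mid S)$ does not increase as $S$ grows. It implies $F(T\mid S)\le\sum_{i\in T\setminus S}F(i\mid S)$. The *density* of $i$ at $S$ is $F(i\mid S)/b_i$.

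**Algorithm 1** (Greedy with parameter $K$, from [1]).

1. Record every feasible set with fewer than $K$ items.
2. For every feasible set $Y$ with $K$ items, start from $S=Y$ with candidate list $\mathcal U\setminus Y$. Repeatedly remove from the list an item of largest density at $S$, adding it to $S$ if it fits and *rejecting* it otherwise. Record $S$ when the list is empty.
3. Return the best recorded set.

The *pruned algorithm* is the same, except that the list for $Y$ contains only the items with $F(i\mid Y)\le F(Y)/K$.

**Definition 1.** Fix an optimal set $S^*$. So that (1) makes sense, assume that $S^*\ne\mathcal U$ and that $F(i)<F(S^*)$ for all $i\notin S^*$. Set

$$\alpha=\max_{i\notin S^*}\alpha_i,\qquad \beta=\min_{i\notin S^*}\alpha_i .$$

We have $\alpha\ge\beta\ge1$, with $\beta>1$ if $F$ is strictly increasing. The following theorem is proved in Section 2.1.

**Theorem 2.** *Let $F$ be nonnegative, nondecreasing and submodular, let $\beta$ be as in Definition 1, and let $K=\lceil e^{\alpha'}\rceil$ with $\alpha'\ge1$.*

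*(a) Algorithm 1 has approximation ratio at least $1-\max\{e^{-\min(\beta,\alpha')},\,1/(4\beta)\}$.*

*(b) The pruned algorithm has approximation ratio at least $1-e^{-\min(\beta,\alpha')}$.*

**Remark 3.** The two bounds agree when $e^{\min(\beta,\alpha')}\le4\beta$. This includes all $\beta\in[1,2]$, since $e^\beta-4\beta$ is convex and is negative at $1$ and $2$. If $F$ is strictly increasing and $\alpha'>1$, both bounds exceed $1-1/e$. This is the improvement announced in the abstract and in Remark 7 of [1].

### 2.1. Proof of Theorem 2

Let $r(S)=F(S^*)-F(S)$ be the gap of $S$. By (1) and monotonicity,

$$F(i\mid S^*)=(\alpha_i-1)\,r(\{i\})\ge(\beta-1)\,r(S)\qquad\text{for }i\in S\setminus S^*.\tag{2}$$

We may assume $|S^*|\ge K$, since otherwise $S^*$ is recorded. Build $Y\subseteq S^*$ by choosing, $K$ times, an unchosen item of $S^*$ with the largest marginal value. For $j\in S^*\setminus Y$, each of these $K$ marginal values is at least $F(j\mid Y)$. Hence

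$$F(j\mid Y)\le F(Y)/K.\tag{3}$$

In particular, pruning at $Y$ removes no item of $S^*$. Until its last paragraph, the proof applies to both algorithms.

Follow the run from $Y$. If it rejects no item of $S^*$, its result is optimal. Otherwise, stop at the first such rejection and add that item anyway. This gives a chain of sets from $Y$ to an infeasible set. Let $S^0$ be the last set of the chain contained in $S^*$, and let $i_1,\dots,i_m$ be the items added after it. Put $S^t=S^0\cup\{i_1,\dots,i_t\}$ and $r_t=r(S^t)$. Then $i_1\notin S^*$ and $i_m\in S^*$, so $m\ge2$. The output has gap at most $r_{m-1}$.

If $r_m\le\lambda r_0$ for some $\lambda\ge0$, then (3) gives

$$r_{m-1}\le r_m+\frac{F(Y)}K\le\lambda\bigl(F(S^*)-F(Y)\bigr)+\frac{F(Y)}K\le\max\Bigl\{\lambda,\frac1K\Bigr\}F(S^*).\tag{4}$$

Since $1/K\le e^{-\alpha'}$, part (a) follows once we show that $r_m\le\max\{e^{-\beta},1/(4\beta)\}\,r_0$.

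We may assume $r_m>0$, so that every $r_t$ is positive. Choose units of value and weight in which $r_0=1$ and $b(S^*\setminus S^0)=1$. Let $w_t$ be the weight of $i_t$, and let $c_t=(r_{t-1}-r_t)/w_t$ be its density when chosen. Since $b(S^m)>b(S^*)$, we have $w_1+\dots+w_m>1$.

Every item of $S^*\setminus S^{t-1}$ was a candidate when $i_t$ was chosen. Submodularity therefore gives

$$F(S^*\mid S)\le c_t\,b(S^*\setminus S)\le c_t\qquad\text{for all }S\supseteq S^{t-1}.\tag{5}$$

For $t\ge1$ the set $S^t$ contains $i_1$, so (2) gives

$$F(S^*\mid S^t)\ge r_t+F(i_1\mid S^*)\ge\beta r_t.\tag{6}$$

Taking $S=S^{t-1}$ in (5), we get $c_1\ge1$, and $c_t\ge\beta r_{t-1}$ for $t\ge2$. Thus

$$r_1=1-c_1w_1\le1-w_1,\qquad r_t\le(1-\beta w_t)\,r_{t-1}\quad(2\le t\le m).\tag{7}$$

All these factors are positive, because the gaps are. Only the first step lacks the rate $\beta$, and we account for it in one of two ways.

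*Case 1: $i_k\notin S^*$ for some $k\ge2$.* Let $g=F(i_k\mid S^0)$. By submodularity and (2) with $S=S^0\cup\{i_k\}$,

$$g\ge F(i_k\mid S^*)\ge(\beta-1)(1-g),$$

so $\beta g\ge\beta-1$. Also $g\le c_1w_k$, since $i_k$ was a candidate when $i_1$ was chosen. Hence $x=c_1w_1$ and $y=\beta w_k$ satisfy $x\ge w_1$ and $xy\ge(\beta-1)w_1$. Using $1-z\le e^{-z-z^2/2}$ on $[0,1)$ and $x^2+y^2\ge2xy$, we obtain

$$(1-x)(1-y)\le e^{-(x+xy+y)}\le e^{-\beta(w_1+w_k)}.$$

Every other factor in (7) satisfies $1-\beta w_t\le e^{-\beta w_t}$. Multiplying gives $r_m\le e^{-\beta}$.

*Case 2: $i_2,\dots,i_m\in S^*$.* Let $u=w_2+\dots+w_m$. Then $u>1-w_1\ge r_1$ and $b(S^*\setminus S^m)=1-u$. Take $S=S^m$ in (5), multiply by $w_t$, and sum over $t\ge2$:

$$u\,F(S^*\mid S^m)\le(1-u)(r_1-r_m).$$

Since $S^*\cup S^m=S^*\cup S^1$, we have $F(S^*\mid S^m)=F(S^*\mid S^1)-(r_1-r_m)$. Substituting and using (6),

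$$r_1-r_m\ge u\,F(S^*\mid S^1)\ge\beta r_1^2 .$$

Hence $r_m\le r_1-\beta r_1^2\le1/(4\beta)$. This proves the bound in (a) for both algorithms.

For $\beta\le2$, part (b) now follows from Remark 3. For $\beta>2$, use (2) and the fact that $i_1$ survived pruning:

$$r_1\le F(i_1\mid S^*)\le F(i_1\mid Y)\le F(Y)/K\le e^{-\alpha'}F(S^*).$$

The output has gap at most $r_{m-1}\le r_1$, which proves (b). $\square$

### 2.2. Counterexamples

The proof in [1] has two gaps.

- Its inequality (5) assumes that an item attaining $\alpha$ enters the run started from $Y$. Enumeration only places that item in some run.
- Its identity (6) applies the improved rate to the first step, before any item outside $S^*$ has been chosen.

Neither gap can be filled. We begin with the second, for which a single item outside $S^*$ suffices. The examples do not depend on how ties are broken.

**Proposition 4.** *Let $a>1$, $K\ge3$ and $\epsilon>0$. There is an instance with strictly increasing $F$, a unique optimum, and $\alpha=\beta=a$, on which Algorithm 1 has ratio at most $1-1/(4a)+\epsilon$.*

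*Proof.* Let $u=1/(2a)$ and let $B$ be large. Take a set $O$ of $B$ items of weight $1$, and one item $j$ of weight $b_j=\lfloor(1-u)B\rfloor-K$. With $s=|S\cap O|$, define

$$F(S)=\begin{cases}s/B,&j\notin S,\\ 1-u+s/(2B),&j\in S.\end{cases}$$

An item of $O$ has marginal value $1/B$ without $j$ and $1/(2B)$ with it. The marginal value of $j$ is $1-u-s/(2B)>0$. So $F$ is strictly increasing and submodular.

A feasible set containing $j$ has $s\le uB+K+1$. Its value is therefore at most

$$1-\frac1{4a}+\frac{K+1}{2B}.$$

For large $B$ the unique optimum is thus $O$, of value $1$, and $\alpha=\beta=(1/2)/u=a$.

At any $Y\subseteq O$ of size $K$, the item $j$ fits and has marginal value $1-u-K/(2B)>b_j/B$. It is therefore chosen first. So every recorded set contains $j$ or has value below $K/B$, and the claim follows for large $B$. $\square$

For a concrete case, take $a=\alpha'=3$, $K=21$ and $B=600$. Then $b_j=479$, and Algorithm 1 returns the value $1121/1200<0.935$. Theorem 6 of [1] promises $1-e^{-3}>0.950$.

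Next we determine what the parameter $\alpha$ does guarantee.

**Proposition 5.** *Let $a>1$ and $K\ge3$. Over instances with $\alpha=a$, the infimum of the ratio of Algorithm 1 is $1-1/\max\{e,a\}$. The same holds if $F$ is required to be strictly increasing and the optimum unique.*

*Proof.* Theorem 2(a) with $\alpha'=\ln K$ gives the ratio $1-1/e$. An item $i$ attaining $\alpha$ satisfies

$$F(i)\ge F(i\mid S^*)=(a-1)\bigl(F(S^*)-F(i)\bigr),$$

so the recorded set $\{i\}$ gives the ratio $1-1/a$.

For the upper bound, we add one heavy item to a variant of the usual tight example for greedy. Let $B$ be large and $q=1-1/(B-K-1)$, so that $q^B\to1/e$. Take disjoint sets $O$ and $D$, each of $B$ items of weight $1$, and an item $z$ of weight $B$. With $s=|S\cap O|$ and $d=|S\cap D|$, define

$$F(S)=1-\Bigl(1-\frac sB\Bigr)q^d+\frac d{B^2}+\Bigl(1-\frac1a\Bigr)\mathbf 1[z\in S].$$

The marginal values of an item of $O$, an item of $D$, and $z$ are, respectively,

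$$\frac{q^d}B,\qquad \frac{q^d}B\cdot\frac{B-s}{B-K-1}+\frac1{B^2},\qquad 1-\frac1a .$$

They are positive and nonincreasing in $s$ and $d$, so $F$ is strictly increasing and submodular.

A feasible set with $d\ge1$ omits $z$ and has $s\le B-d$. Its value is at most $1-(d/B)(q^B-1/B)<1$. So $O$ is the unique optimum, of value $1$. We have $\alpha_z=a$, while $\alpha_i\to1$ for $i\in D$ as $B\to\infty$. Hence $\alpha=a$ for large $B$.

The only feasible set containing $z$ is $\{z\}$. While $s\le K$, items of $D$ have larger density than items of $O$, so every run fills the knapsack from $D$. Each recorded set is therefore either $\{z\}$, of value $1-1/a$, or has value at most $1-(1-K/B)q^B+1/B$. The last expression tends to $1-1/e$. $\square$

Thus, for $\alpha>1$, the bound stated in [1] holds on all instances exactly when $e^{\min(\alpha,\alpha')}\le\max\{e,\alpha\}$. With $\alpha'=\alpha$, it fails for every $\alpha>1$.

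**Remark 6.** For nondecreasing $F$, no polynomial-time algorithm achieves the ratio $1-e^{-\min(\alpha,2)}$ unless P = NP. Consider maximum coverage with $k$ sets, and guess its integer optimum $v$ by trying all values. We may assume that no single set is optimal. Add an item of weight $B=k$ and additive value $v/2$, which makes $\alpha\ge2$. A solution of value at least $(1-e^{-2})v$ cannot use the new item, so it approximates maximum coverage within $1-e^{-2}$. By Feige's theorem [3], any constant ratio above $1-1/e$ for that problem in polynomial time implies P = NP. So a change of algorithm alone cannot rescue the original statement.

### 2.3. Power utility function

For the utility $t^p$ with $0<p<1$, and for $B\ge2$, Yu and Ahmed define

$$\alpha(B,p)=\frac{(B^{1/p}+1)^p-1}{B-1}.$$

Their Theorem 10 rests on the ratio $1-e^{-\alpha(B,p)}$ for the sampled problem, which they derive from their Theorem 6 and a Lagrange multiplier calculation. This ratio is correct. It follows from integrality of the weights, whatever the utility.

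**Proposition 7.** *Let $B\ge2$, $0<p<1$ and $K=\lceil e^{\alpha(2,p)}\rceil$. On every instance of (P) with capacity $B$, Algorithm 1 has ratio at least $1-e^{-\alpha(B,p)}$.*

*Proof.* We use the notation and reductions of Section 2.1. With $1$ in place of $\beta$, inequality (6) is just monotonicity, so (7) gives $r_m\le e^{-(w_1+\dots+w_m)}r_0$.

In the original units, $L=b(S^*\setminus S^0)\le B-1$ because $S^0\ne\emptyset$. By integrality, $b(S^m\setminus S^0)\ge L+1$. Hence $\sum_tw_t\ge1+1/L\ge B/(B-1)$, and by (4) the ratio is at least

$$1-\max\{e^{-B/(B-1)},\,1/K\}.$$

Finally, $\alpha(B,p)=1+h(B^{1/p})/(B-1)$, where $h(t)=(t+1)^p-t^p$. The function $h$ is positive, is nonincreasing by concavity, and has $h(0)=1$. Therefore $\alpha(B,p)\le B/(B-1)$ and $\alpha(B,p)\le\alpha(2,p)\le\ln K$. $\square$
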